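# Sequential Mean Testing Against the Best Invariant Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential test should stop about as soon as a batch test that was told the alternative. We determine how nearly this is possible for two-sample mean testing with unknown covariance. The benchmark $n^*$ is the sample size of the best rotation-invariant test designed for the true Gaussian mean difference and covariance. We show that:

- (a) one polynomial-time sequential test, valid whenever the two distributions are equal, has expected stopping time $O\big((n^*)^{5/4}(\ln\ln n^*)^{1/4}\big)$ on every instance, whatever the dimension and spectrum;
- (b) no test improves this rate, including the power of the iterated logarithm, even if it knows the covariance;
- (c) when the dimension and condition number are polynomial in $n^*$, the same test uses $(n^*)^{9/8}$ samples up to logarithmic factors, and this exponent is also optimal.

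The main tool is a finite-sample bound on the power of every invariant test, for every covariance matrix.

## 1 Introduction

Two-sample mean testing asks whether independent streams $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$ in $\mathbb R^d$ have the same mean. The amount of data needed depends on the mean $\delta$ and covariance $\Sigma$ of the differences $Z_i=X_i-Y_i$, and neither is known.

Balsubramani and Ramdas [4] set a clear goal for this problem. An oracle that knew the alternative would use some number $n^*$ of samples, and a sequential test should stop after about as many. Their oracle uses one fixed statistic and chooses only the sample size. Against such an oracle, adaptation costs at most an iterated logarithm.

An oracle that knew the alternative would also choose the statistic, and this can matter far more. Take $\Sigma=\operatorname{diag}(1,\epsilon^2)$ and $\delta=(0,\epsilon)$. The statistic of [4] needs order $\epsilon^{-4}$ samples, that of Chen and Qin [7] needs order $\epsilon^{-2}$, and Hotelling's $T^2$ needs a constant number. In high dimension, however, Hotelling's test can be the worst of the three. Can one test compete with all such choices on every instance?

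The oracle needs some restriction, since projecting on the true direction would remove the dimension from the problem altogether. We impose the classical one, *rotation invariance*: the test may use the data only through the inner products $\langle Z_i,Z_j\rangle$. This class contains the paired versions of the three tests above. It also contains tests based on ridge regularization, nonlinear shrinkage, principal components and Gaussian random projections.

We let $n^*$ be the sample size of the best invariant test, chosen with exact knowledge of $(\delta,\Sigma)$ and with no limit on computation. It is not evident that a single test can stop within any function of $n^*$. We find the optimal function. At a fixed level, our test has the following properties.

- **(A)** It controls type I error over an infinite horizon whenever $Z_i$ is symmetric, in particular for every $P=Q$.
- **(B)** Under every Gaussian alternative, its expected stopping time is $O\big((n^*)^{5/4}(\ln\ln n^*)^{1/4}\big)$. This is optimal up to a constant.
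- **(C)** If $\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)$ is polynomial in $n^*$, the exponent improves automatically to $9/8$, which is again optimal.

Section 2 reduces the problem to finding a good direction and explains the exponents informally. Section 3 analyzes the oracle, constructs the directions and states the main results, Theorems 4 and 5. Section 4 covers related work. The proofs are in the appendices.

## 2 From Directions to Coins

Throughout, $c$ and $C$ are positive absolute constants that may change between appearances. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix a level $\alpha\in(0,0.05]$. We test

$$H_0:\ Z\overset{d}{=}-Z\qquad\text{vs.}\qquad H_1(\delta,\Sigma):\ Z\sim\mathcal N(\delta,\Sigma),\quad \delta\ne0,\ \Sigma\succ0 .$$

The null contains every pair $P=Q$. It also contains every pair of Gaussians with equal means, whatever their covariances.

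Any direction $h$ turns an observation into a coin flip $\operatorname{sign}\langle h,Z\rangle$, which has mean zero under $H_0$. Under $H_1$ its bias is governed by

$$\operatorname{snr}(h)=\langle h,\delta\rangle/\sqrt{h^\top\Sigma h},\qquad \operatorname{snr}(0):=0 .$$

### 2.1 A Sequential Test

The test runs in stages $t=1,2,\ldots$, each on fresh data. Stage $t$ has size $N=2^{\lceil t/R_0\rceil}$, where $R_0$ is an absolute positive integer fixed in Appendix E.

1. Read a training block of $CN$ observations. For each $n\in\{2,4,\ldots,N\}$, compute from this same block the two directions $h_1,h_2$ of Section 3.2.
2. Read $N$ more observations. Stop and reject if, for one of these directions,
$$\sum_{i=1}^N\operatorname{sign}\langle h,Z_i\rangle>\sqrt{2N\ln(4t^3/\alpha)} .$$

Let $\tau$ be the number of observations read at rejection, with $\tau=\infty$ if the test never rejects. Since $t\asymp\ln N$, the threshold has the form given by the law of the iterated logarithm.

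**Type I Error.** Stage $t$ examines at most $2t$ directions. Conditioning on the training block and applying Hoeffding's inequality gives

$$P_{H_0}(\tau<\infty)\le\sum_{t\geq1}2t\cdot\frac{\alpha}{4t^3}<\alpha .\tag{1}$$

**Type II Error.** If $\operatorname{snr}(h)\ge0$, the flips have mean at least $\frac12\min\{1,\operatorname{snr}(h)\}$. By Chebyshev's inequality, the stage then rejects with probability at least $1/2$ provided

$$N\min\{1,\operatorname{snr}(h)^2\}\ge C\ln(4t^3/\alpha).\tag{2}$$

### 2.2 Discussion

The following calculation is a heuristic, and no proof relies on it. Let $\Sigma$ be diagonal and $b=\Sigma^{-1/2}\delta$. Suppose that $k$ principal axes can be recognized from the inner products of $n$ samples.

An axis has no preferred orientation, so in effect the oracle sees $|z_j|$ with $z_j\sim\mathcal N(\sqrt n\,b_j,1)$. By weighting the axes that carry signal, it succeeds once $n^2\sum_j b_j^4\approx1$.

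A test that does not know which axes matter can multiply four independent sample means coordinate by coordinate. The resulting statistic has signal $N^2\sum_jb_j^4$ and null standard deviation $\sqrt k$. At level $e^{-\ell}$ it needs $N\approx n(k\ell)^{1/4}$.

If the eigenvalues decay geometrically, then $k\approx n$. If they are all comparable, then $k\lesssim\sqrt n$, since each is estimated to relative accuracy $n^{-1/2}$. This suggests the exponents $5/4$ and $9/8$. The difficulty is that, for a general spectrum, axes are only partly recognizable and most of the signal may lie outside the span of the sample.

## 3 Two-Sample Mean Testing

Let $\lambda_1\ge\cdots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$. Put $b=\Sigma^{-1/2}\delta$ and $\kappa=\operatorname{tr}\Sigma/\lambda_d$, and define

$$\ell(n)=\ln\frac{\ln(en)}{\alpha},\qquad B(n)=\min\big\{n,\ d,\ \sqrt n\,\ln(en)\ln(en\kappa)\big\}.$$

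In the analysis we use coordinates in which $\Sigma=\operatorname{diag}(\lambda_j)$.

### 3.1 The Oracle Batch Test

Let $\mathsf G_n(\delta)$ be the law of the Gram matrix of $n$ independent $\mathcal N(\delta,\Sigma)$ vectors. Define

$$n^*=n^*(\delta,\Sigma)=\min\{n:\ \mathrm{TV}(\mathsf G_n(\delta),\mathsf G_n(0))\ge1/2\}.$$

This total variation distance is nondecreasing in $n$. Any invariant batch test with level $1/4$ and power $3/4$ at $(\delta,\Sigma)$ needs at least $n^*$ samples. Any invariant sequential test of level $1/4$ has $\mathbb E\tau\ge n^*/4$.

To bound the oracle's power, split the spectrum into a tail $T$ and a head $H$:

$$\sigma^2=\sum_{j>17n}\lambda_j^2,\qquad T=\Big\{j:\lambda_j\le\frac{\sigma}{32\sqrt n}\Big\},\qquad H=\{1,\ldots,d\}\setminus T .$$

A subscript $H$ or $T$ on a vector sets its other coordinates to zero. Let $G$ be an $n\times d$ standard Gaussian matrix, and let $v_1,\ldots,v_n$ be an orthonormal eigenbasis of $G\Sigma G^\top$. Set

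$$\Theta=\Big(\sum_i\langle v_i,Gb_H\rangle^4\Big)^{1/2}.$$

**Theorem 1.** *For all $\delta$, all $\Sigma\succ0$ and all $n\ge C$,*

$$\mathrm{TV}(\mathsf G_n(\delta),\mathsf G_n(0))\le C\,\mathbb E\min\{1,\Theta\}+C\,\frac{n|\delta_T|^2}{\sigma}.$$

*If $\sigma=0$, then $T$ is empty and the last term is omitted.*

Every invariant test therefore draws its power from one of two sources. One is a fourth moment along the sample principal axes. The other is Euclidean length in the tail.

### 3.2 Two Directions

We build one direction for each source. Given $n\le N$, put $m=2^{12}n$. A *centered sample* is a vector $(Z_{2i-1}-Z_{2i})/\sqrt2$, which has law $\mathcal N(0,\Sigma)$ under $H_1$. We write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and $^+$ for the pseudoinverse. The following steps use disjoint observations.

1. Let $\mathcal S$ be the span of $m$ centered samples.
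2. For $a=1,2$, let $\widehat\Sigma_a$ be the empirical second moment matrix of $3m$ centered samples. Put $M_a=(P_{\mathcal S}\widehat\Sigma_aP_{\mathcal S})^+$.
3. Let $\Xi$ be the $m\times d$ matrix of $m$ centered samples. Put $K=\Xi\Xi^\top$ and $F=\Xi M_1$.
4. Draw independent, uniformly random $n$-dimensional subspaces $\mathcal V_1,\ldots,\mathcal V_n$ of $\mathbb R^m$. Let $(y_{si})_i$ be orthonormal eigenvectors for the nonzero eigenvalues of $P_{\mathcal V_s}KP_{\mathcal V_s}$.
5. Let $\bar Z_1,\bar Z_2,\bar Z_3$ be means of $N$ observations each.

The two directions are

$$h_1=F^\top\sum_{s,i}y_{si}\prod_{a=1}^3\langle y_{si},F\bar Z_a\rangle,\qquad h_2=(I-M_2\widehat\Sigma_2)(I-\widehat\Sigma_1M_1)\bar Z_1 .$$

The first estimates the gradient of a quartic form. The second is the sample mean after regressing out the dominant noise. Both can be computed from inner products with polynomially many arithmetic operations and eigendecompositions. In particular, our test is itself invariant.

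The noise in $h_1$ is measured by the tensor $\mathcal A=\frac1n\sum_{s,i}y_{si}^{\otimes4}$. Averaging over subspaces shrinks this tensor wherever the eigenvectors are unstable.

**Lemma 2.** *Under $H_1$, for $n\ge C$, we have $\mathbb E\|\mathcal A\|_F^2\le C\,B(n)$.*

### 3.3 Power and Stopping Time of the Sequential Test

**Theorem 3.** *Let $n\ge\max\{n^*,C\}$ and $L=N/n\ge C\,B(n)^{1/4}$. With probability at least $c$,*

$$\sqrt N\,\max_{a=1,2}\operatorname{snr}(h_a)\ge c\sqrt{\min\{L^4/B(n),\,L\}} .$$

**Early Stopping.** Combining Theorem 3 with (1) and (2) gives the main result.

**Theorem 4.** *The test has level $\alpha$ under $H_0$. For every $d$, every $\delta\neq0$ and every $\Sigma\succ0$,*

$$\mathbb E_{H_1}\tau\le C\,n^*\big[(B\ell)^{1/4}+\ell\big],\qquad B=B(n^*),\quad\ell=\ell(n^*).$$

**Optimality.** The converse applies to all tests, including those that are not invariant and those that know $\Sigma$.

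**Theorem 5.** *Let $d\ge C$, and let $\Sigma$ be one of the two matrices below. Let $\tau$ be any possibly randomized stopping time with $P(\tau<\infty)\le\alpha$ under $\mathcal N(0,\Sigma)$.*

*(a) Let $\Sigma=\operatorname{diag}(2^{-j})_{j\le d}$. For every integer $\bar n\ge C$ there is a $\delta$ with $\bar n\le n^*\le\bar n^2$ and*

$$\mathbb E_{H_1}\tau\ge c\,n^*\big[(\min\{n^*,d\}\,\ell)^{1/4}+\ell\big],\qquad \ell=\ell(n^*).$$

*(b) Let $\Sigma=\operatorname{diag}(2^{-j/d})_{j\le d}$, whose condition number is below $2$. There is a $\delta$ with $n^*\asymp d^2\ln d$ and*

$$\mathbb E_{H_1}\tau\ge c\,(n^*)^{9/8}/(\ln n^*)^{1/8}.$$

### 3.4 Discussion

Part (a) matches Theorem 4 up to an absolute constant, jointly in $n^*$, $d$ and $\alpha$. Taking $d\ge\bar n^2$ gives property (B). Part (b) matches it up to logarithmic factors and gives property (C). So the aim of stopping near $n^*$ cannot be met against the best invariant test, even for well-conditioned data.

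Hotelling's test falls short of this rate. Lemma 7 below gives instances with $d\asymp n^*$ and $|b|^2\asymp1/n^*$. On these it needs order $\sqrt d/|b|^2\asymp(n^*)^{3/2}$ samples.

The results have three limits. The level guarantee is nonparametric, but the comparison with the oracle is for Gaussian alternatives. The oracle sees the paired differences, as the statistic of [4] does. Finally, the constants are not optimized, and the test does not run in linear time or constant space.

## 4 Related Work

**High-dimensional mean tests.** Invariant replacements for Hotelling's test use Euclidean norms [3, 7], random projections [18], removal of spikes [2] or spectral shrinkage [17, 21]. Some existing optimality results concern the class of alternatives at a given Euclidean distance [6, 24]. Others average over a prior on $\delta$ and optimize within a family of statistics as $d/n$ converges [17, 21]. We know of no earlier guarantee against the best invariant test for each exact pair $(\delta,\Sigma)$.

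**Competitive and sequential testing.** Our benchmark is modelled on that of Acharya et al. [1] for discrete distributions, where the symmetry is relabelling. They proved upper and lower bounds with exponents $3/2$ and $7/6$. Farrell [10] showed that the iterated logarithm, which [4] treats as a constant, is unavoidable already in one dimension. Our use of disjoint time windows in Appendix F is the standard route to his result. Learning a witness function and testing it on fresh data appears in [15, 23], among others.

**Techniques.** Sparse priors and $\ell_p$ detection in the Gaussian sequence model are classical [5, 12], as is unbiased estimation of even norms [16]. Lemma 6 uses the second moment method for spiked matrices (see [20]). Inequality (7) is a coordinatewise version of the randomized range finder bound [11]. Lemma 2 adapts the argument by minors for eigenvector delocalization [9]. Lemma 7 uses relative perturbation in the manner of [13].

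## 5 Conclusion

Matching the best invariant mean test on every Gaussian instance takes order $(n^*)^{5/4}(\ln\ln n^*)^{1/4}$ samples. Under polynomial conditioning the exponent is $9/8$, and one test attains both rates. The exact logarithmic factor in the second case remains open, as does the question of attaining these rates in linear time.

## Appendix A: Standard Facts

A *random sign matrix* is diagonal with independent uniform $\pm1$ entries, and is independent of everything else. Auxiliary notation is local to each proof.

**(F1)** [8] The singular values of a $p\times r$ standard Gaussian matrix, $p\ge r$, lie within $\sqrt r+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

**(F2)** [22] An $r\times r$ standard Gaussian matrix satisfies $P(s_{\min}\le\epsilon/\sqrt r)\le2.35\,\epsilon$.

**(F3)** [14] The empirical second moment matrix $\widehat\Gamma$ of $n$ samples from $\mathcal N(0,\Gamma)$ satisfies
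$$\mathbb E\|\widehat\Gamma-\Gamma\|\le C\big(\sqrt{\|\Gamma\|\operatorname{tr}\Gamma/n}+\operatorname{tr}\Gamma/n\big).$$

**(F4)** [19] A polynomial $f$ of degree at most two in independent signs satisfies $\|f\|_{L^8}\le7\|f\|_{L^2}$.

**(F5)** A coordinate $q$ of a uniform unit vector in $\mathbb R^r$ has density proportional to $(1-q^2)^{(r-3)/2}$. It satisfies $\mathbb Ee^{tq}\le e^{t^2/(2r)}$, and hence $\mathbb Ee^{rq^2/4}\le\sqrt2$. Any $j\le r-2$ coordinates have joint density at most $(r/2\pi)^{j/2}$.

## Appendix B: Proof of Theorem 1

Multiply the data matrix on the left by an orthogonal matrix taking $(1,\ldots,1)/\sqrt n$ to $e_1$. This transforms the Gram matrix bijectively, into $\sum_jx_jx_j^\top$ with independent $x_j\sim\mathcal N(\sqrt n\,\delta_je_1,\lambda_jI_n)$. We compare the mean $0$ with $\delta_H$, and then $\delta_H$ with $\delta$.

### B.1 The head

Let $w=\sqrt n\,b_H$. With mean $\delta_H$, the transformed data matrix is $(G+e_1w^\top)\Sigma^{1/2}$.

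Let $A$ have rows $v_i^\top G$, so that $A\Sigma A^\top$ is diagonal. Let $O$ be an independent Haar orthogonal matrix and $D$ a random sign matrix. Then $ODA$ is standard Gaussian, and the corresponding Gram matrix $OA\Sigma A^\top O^\top$ does not involve $D$.

The likelihood ratio of the shift at $ODA$ is $\exp(e_1^\top ODAw-|w|^2/2)$. For events determined by the Gram matrix we may average it over $D$, which gives

$$\mathcal L=e^{-|w|^2/2}\prod_i\cosh(o_i\xi_i),\qquad o=O^\top e_1,\quad\xi=Aw .$$

Hence $\mathrm{TV}(\mathsf G_n(\delta_H),\mathsf G_n(0))\le\mathbb E(1-\mathcal L)_+\le\mathbb E\min\{1,(-\ln\mathcal L)_+\}$. Since $\ln\cosh x\ge x^2/2-x^4/12$,

$$-\ln\mathcal L\le\frac12\Big(|w|^2-\frac{|\xi|^2}n\Big)+\frac12\Big(\frac{|\xi|^2}n-\sum_io_i^2\xi_i^2\Big)+\frac1{12}\sum_io_i^4\xi_i^4 .$$

Here $o$ is uniform on the sphere and independent of $\xi$, and $\sum_i\xi_i^4=n^2\Theta^2$. Given $\xi$, the second bracket has mean zero and variance at most $2\Theta^2$, and the last sum has mean at most $3\Theta^2$. Also $|\xi|^2/n=|Gb_H|^2\sim|b_H|^2\chi_n^2$. Therefore

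$$\mathrm{TV}(\mathsf G_n(\delta_H),\mathsf G_n(0))\le\mathbb E\min\{1,\Theta\}+\min\{1,\sqrt n\,|b_H|^2\}.$$

By Cauchy–Schwarz, $\Theta\ge|Gb_H|^2/\sqrt n$, and this is at least $\sqrt n|b_H|^2/2$ with probability at least $c$. So the right side is at most $C\,\mathbb E\min\{1,\Theta\}$.

### B.2 A spike hidden by Wishart noise

Write $W(r)$ for the law of a sum of $r$ independent matrices $gg^\top$ with $g\sim\mathcal N(0,I_n)$.

**Lemma 6.** *Let $n\ge C$. For $p$ in a nonempty finite subset of $\{2,3,\ldots\}$, let $r_p=2^pn$, let $\nu_p>0$, and let $W_p\sim W(r_p-1)$ be independent. Put $\varsigma^2=\sum_pr_p\nu_p^2$. Let $\mathsf Q_{a,R}$ be the law of $yy^\top+\sum_p\nu_pW_p$, where $y=(a,R\omega)$ and $\omega$ is an independent uniform unit vector in $\mathbb R^{n-1}$. If $R^2\le\varsigma\sqrt n/8$, then*

$$\mathrm{TV}(\mathsf Q_{a,R},\mathsf Q_{0,R})\le Ca^2/\varsigma .$$

*Proof.* We may assume $a^2\le\varsigma$. Put $\gamma_p=r_p\nu_p/\varsigma^2$. Then $\sum_p\gamma_p^2/r_p=\varsigma^{-2}$, and the matrix equals $\sum_p\nu_p(\gamma_pyy^\top+W_p)$.

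Let $u_p$ be a uniform unit vector in $\mathbb R^{r_p}$ and $G_p$ an $n\times r_p$ standard Gaussian matrix, all independent. The rows of

$$Y_p=\sqrt{\gamma_p}\,yu_p^\top+G_p(I-u_pu_p^\top)$$

have Gram matrix distributed as $\gamma_pyy^\top+W_p$. It therefore suffices to compare the laws of $(Y_p)_p$.

*The second moment.* The density of $\mathcal N(tx,(1-t^2)I_n)$ at $x'$, relative to $\mathcal N(0,I_n)$, is the Mehler kernel

$$\mathcal M_t(x,x')=(1-t^2)^{-n/2}\exp\frac{t\langle x,x'\rangle-t^2(|x|^2+|x'|^2)/2}{1-t^2}.$$

Temporarily replace $x=\sqrt{\gamma_p}\,y$ in each $Y_p$ by $\varrho x+\sqrt{1-\varrho^2}\,g_p$, with $\varrho<1$ and independent standard Gaussian $g_p$. Given $x$ and $u_p$, the matrix $Y_p$ then has density $\mathcal M_\varrho(x,Y_pu_p)$ relative to a standard Gaussian matrix. Under that reference law, the semigroup property gives

$$\mathbb E\,\mathcal M_\varrho(x,Yu)\,\mathcal M_\varrho(x',Yu')=\mathcal M_{\varrho^2q}(x,x'),\qquad q=\langle u,u'\rangle .$$

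This is at most $(1-q^2)^{-n/2}e^{(|x|^2+|x'|^2)/2}$, which is integrable by (F5). Bound total variation by the $L^2$ distance of the densities and let $\varrho\uparrow1$. Dominated convergence and lower semicontinuity of total variation give

$$4\,\mathrm{TV}^2\le k(a,a)-2k(a,0)+k(0,0),\qquad k(a,a')=\mathbb E\prod_p\mathcal M_{q_p}(\sqrt{\gamma_p}\,y,\sqrt{\gamma_p}\,y').$$

Here $y'=(a',R\omega')$ and $q_p=\langle u_p,u_p'\rangle$, where $\omega'$ and $u'_p$ are independent copies.

*A change of measure.* The factor $(1-q_p^2)^{-n/2}$ tilts $q_p$ into a coordinate of a uniform unit vector in $\mathbb R^{r_p-n}$. Write $\tilde{\mathbb E}$ for the tilted expectation. By Bernoulli's inequality, the normalizing constant is $1/\tilde{\mathbb E}(1-q_p^2)^{n/2}\le(1-2^{-p})^{-1}$. The product of these constants is at most $2$. Set

$$q_0=\langle\omega,\omega'\rangle,\qquad U=\sum_p\frac{\gamma_pq_p}{1-q_p^2},\qquad V=\sum_p\frac{\gamma_pq_p^2}{1-q_p^2},\qquad S=\sum_p\gamma_pq_p .$$

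Then

$$2\,\mathrm{TV}^2\le\tilde{\mathbb E}\,e^{R^2(q_0U-V)}\big[e^{a^2(U-V)}-2e^{-a^2V/2}+1\big].$$

Negating $q_0$ and all the $q_p$ negates $U$ and fixes $V$ and $q_0U$. So the bracket may be replaced by

$$e^{-a^2V}(\cosh(a^2U)-1)+(1-e^{-a^2V/2})^2\le a^4\big[U^2e^{-a^2V}\cosh(a^2U)+V^2\big].$$

Now undo the symmetrization. For $|t|\le1$ we have $tU-V\le tS$, because $\frac{tq-q^2}{1-q^2}-tq=-\frac{q^2(1-tq)}{1-q^2}$. This yields

$$2\,\mathrm{TV}^2\le a^4\,\tilde{\mathbb E}\big[U^2e^{(R^2q_0+a^2)S}+V^2e^{R^2q_0S}\big].\tag{3}$$

*Moments.* Under $\tilde{\mathbb E}$, the variable $q_p^2/(1-q_p^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{r_p-n-1}$ variables. So its $L^4$ norm is at most $C/r_p$, and that of $q_p/(1-q_p^2)$ is at most $C/\sqrt{r_p}$. The summands of $U$ are independent and symmetric, so $\|U\|_{L^4}\le C/\varsigma$. Also $\|V\|_{L^4}\le C\sum_p\gamma_p/r_p\le C/\varsigma$.

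By (F5), $\tilde{\mathbb E}e^{tS}\le e^{t^2/\varsigma^2}$. Hence, for $0\le x\le\varsigma$,

$$\tilde{\mathbb E}e^{2(R^2q_0+x)S}\le e^8\,\mathbb Ee^{8R^4q_0^2/\varsigma^2}\le e^8\,\mathbb Ee^{nq_0^2/8}\le C .$$

Cauchy–Schwarz in (3) gives $\mathrm{TV}^2\le Ca^4/\varsigma^2$. ∎

### B.3 The tail

Fix $j\in T$. We show that setting $\delta_j$ to zero changes the law of the Gram matrix by at most $Cn\delta_j^2/\sigma$, whatever the other coordinates of the mean. Summing over $j\in T$ and adding the bound of B.1 then proves the theorem.

*Extracting the noise.* List the eigenvalues with index other than $j$ as $\lambda_1'\ge\cdots\ge\lambda_{d-1}'$. For each $p\ge2$ with $4r_p\le d-1$, consider the block of indices $(2r_p,4r_p]$ and put $\nu_p=\lambda'_{4r_p}$. Bounding the eigenvalues with indices in $(4r_p,8r_p]$ by $\nu_p$ gives

$$4\varsigma^2\ge\sum_{k>16n}\lambda_k'^2\ge\sigma^2 .$$

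The $n\times2r_p$ data matrix of block $p$ can be written as $\sqrt{\nu_p}\,G_p+X_p$, with $G_p$ standard Gaussian and independent of $X_p$. As a measurable function of $X_p$, choose an orthogonal projection $Q_p$ of rank $r_p-1$ with $X_pQ_p=0$. The Gram matrix of the block is then $\nu_pG_pQ_pG_p^\top$ plus a function of $X_p$ and $G_p(I-Q_p)$.

Given these two, $W_p=G_pQ_pG_p^\top$ has law $W(r_p-1)$. So the full Gram matrix is $x_jx_j^\top+\sum_p\nu_pW_p$ plus an independent remainder. The law of the remainder does not depend on $\delta_j$, so we may discard it.

*Applying Lemma 6.* Write $x_j=(a,R\omega)$, where $R^2\sim\lambda_j\chi^2_{n-1}$. Since $\lambda_j\le\varsigma/(16\sqrt n)$, Chebyshev's inequality gives

$$P(R^2>\varsigma\sqrt n/8)\le512\lambda_j^2/\varsigma^2\le C\lambda_j/\varsigma .$$

The law $\mathsf Q_{a,R}$ depends on $a$ only through $a^2$. Put $\epsilon=n\delta_j^2$. A noncentral $\chi^2$ variable is a Poisson mixture of central ones. We can therefore couple the values of $a^2$ with and without the mean as $a_1^2=a_0^2+\lambda_j\chi^2_{2J}$, where $J\sim\mathrm{Poisson}(\epsilon/(2\lambda_j))$ is independent of $(a_0,R)$.

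The two values agree when $J=0$. When $J>0$, compare both with $a=0$. The total variation distance is then at most

$$\frac C\varsigma\,\mathbb E\big[\mathbf 1_{J>0}(a_0^2+a_1^2)\big]+\frac{C\lambda_j}{\varsigma}P(J>0)\le\frac C\varsigma\big(\epsilon+\lambda_jP(J>0)\big)\le\frac{C\epsilon}{\sigma}.\qquad∎$$

## Appendix C: Proof of Lemma 2

We have

$$\|\mathcal A\|_F^2=\frac1{n^2}\sum_{s,s'}\sum_{i,l}\langle y_{si},y_{s'l}\rangle^4\le\frac1{n^2}\sum_{s,s'}\sum_i\max_l\langle y_{si},y_{s'l}\rangle^2 .$$

Each sum over $i$ is at most $n':=\min\{n,d\}$, which proves the first two bounds in $B(n)$. The terms with $s=s'$ contribute at most $1$ in total.

For the third bound fix $s\neq s'$, and write $\mathcal V=\mathcal V_s$ and $y_i=y_{si}$. Let $x_1\ge\cdots\ge x_{n'}>0$ be the corresponding eigenvalues. Let $\bar x$ be the $(m/2)$-th largest eigenvalue of $K$, and put $\varphi(x)=|x-\bar x|+\lambda_d/n^2$.

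*A good event.* Except with probability $C/n$, the following four statements hold.

1. $\|K\|\le nm\operatorname{tr}\Sigma$. This is Markov's inequality for $\operatorname{tr}K$.
2. $x_{n'}\ge\lambda_d/n^3$. In bases of $\mathcal V$ and $\mathcal V^\perp$, the matrix $\Xi\Sigma^{-1/2}$ splits into independent standard Gaussian blocks $G_1,G_2$. Use $G_1\Sigma G_1^\top\succeq\lambda_dG_1G_1^\top$ and apply (F2) to an $n'\times n'$ submatrix of $G_1$.
3. $|(K-x)y|\ge|x-\bar x|/2$ for all unit $y\in\mathcal V$ and real $x$. Realize $\mathcal V$ as the range of a Gaussian matrix. By (F1), every such $y$ has a projection of length at least $1/2$ on the top $m/2$ eigenvectors of $K$, and also on the bottom $m/2$.
4. $|(K-x)y|^2\ge\lambda_d\,y^\top Ky$ for all $y\in\mathcal V$ and real $x$. The component of $(K-x)y$ in $\mathcal V^\perp$ is $G_2\Sigma G_1^\top y$. By (F1), $G_2$ does not shrink any vector in the range of $\Sigma G_1^\top$, which has dimension at most $n$.

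On this event,

$$|(K-x)y|\ge\varphi(x)/3\quad\text{for all real }x\text{ and all unit }y\in\mathcal V\text{ with }y^\top Ky\ge x_{n'} .\tag{4}$$

*One overlap.* Let $k=\lceil3\log_2n\rceil+1$. Fix $i\le n'-k$ and put $\Delta_i=x_i-x_{i+k}$. Condition on $K$ and $\mathcal V_{s'}$, and let $a$ be one of the vectors $y_{s'l}$.

Put $\tilde{\mathcal V}=\mathcal V\cap a^\perp$. Then $\mathcal V$ is the orthogonal sum of $\tilde{\mathcal V}$ and the line through a unit vector $p=a\cos\phi+g\sin\phi$, with $\phi\in[0,\pi/2]$. Given $\tilde{\mathcal V}$ and $\phi$, the vector $g$ is uniform on the unit sphere of $\mathcal U=(\tilde{\mathcal V}+\mathbb Ra)^\perp$. Since $\cos\phi=|P_{\mathcal V}a|$, we have $\sin\phi\ge1/2$ except with probability $Ce^{-cn}$.

Let $(\tilde x_l,\tilde y_l)$ be the ordered eigenpairs of the compression of $K$ to $\tilde{\mathcal V}$. For $i\le l<i+k$, interlacing gives $\tilde x_l\in[x_{i+k},x_i]$. Let $R$ be the matrix with the $k$ columns $r_l=(K-\tilde x_l)\tilde y_l$, all of which are orthogonal to $\tilde{\mathcal V}$.

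Pairing the eigenvector equation for $y_i$ with $\tilde y_l$ gives $\langle y_i,p\rangle\langle r_l,p\rangle=(x_i-\tilde x_l)\langle y_i,\tilde y_l\rangle$. Since $|\langle y_i,a\rangle|\le|\langle y_i,p\rangle|$, it follows that

$$|\langle y_i,a\rangle|\,|R^\top p|\le\Delta_i .\tag{5}$$

The matrix $P_{\mathcal U}R=R-aa^\top R$ has $k-1$ singular values that are at least $s_{\min}(R)$. If $|R^\top p|<s_{\min}(R)\sin\phi/(2\sqrt m)$, then each of $k-1$ orthonormal coordinates of $g$ lies in a prescribed interval of length $m^{-1/2}$. By (F5), this has probability at most $2^{-(k-1)}\le n^{-3}$.

For a unit vector $(\beta_l)$, put $y=\sum_l\beta_l\tilde y_l$. Then $R\beta$ is within $\Delta_i$ of $(K-x_i)y$, so (4) gives $s_{\min}(R)\ge\varphi(x_i)/3-\Delta_i$. Outside the exceptional events, (5) now yields

$$|\langle y_i,a\rangle|\le C\sqrt n\,\min\Big\{1,\frac{\Delta_i}{\varphi(x_i)}\Big\}\le C\sqrt n\int_{x_{i+k}}^{x_i}\frac{dx}{\varphi(x)} .\tag{6}$$

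The first inequality is trivial if $\Delta_i>\varphi(x_i)/6$. The second holds because $\varphi$ is 1-Lipschitz.

*Summing.* Take a union bound over the at most $n^2$ pairs $(i,a)$. Except with probability $C/n$, (6) gives

$$\sum_i\max_l\langle y_i,y_{s'l}\rangle^2\le k+Ck\sqrt n\int_0^{\|K\|}\frac{dx}{\varphi(x)}\le C\sqrt n\,\ln(en)\ln(en\kappa).$$

The sum never exceeds $n$, so the exceptional event adds at most $C$ to its expectation. ∎

## Appendix D: Proof of Theorem 3

### D.1 The subspace $\mathcal S$

Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}\mathcal S$. Put $\Pi^\perp=I-\Pi$ and $\Sigma_r=\Sigma^{1/2}\Pi^\perp\Sigma^{1/2}$. The range of $\Pi$ is that of $\Sigma G_0^\top$, where $G_0$ is $m\times d$ standard Gaussian with columns $g_k$.

Fix $j$, and let $u$ be the component of $g_j$ orthogonal to $\{g_k:k\le17n,\ k\ne j\}$. The vector $\Sigma G_0^\top u/(\lambda_j|u|^2)$ lies in the range of $\Pi$ and has $j$-th coordinate $1$. Its squared distance from $e_j$ bounds $1-\Pi_{jj}$. The variable $|u|^2$ is $\chi^2$ with at least $m-17n$ degrees of freedom, so

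$$\mathbb E(1-\Pi_{jj})\le\mathbb E\sum_{k>17n,\,k\ne j}\frac{\lambda_k^2\langle g_k,u\rangle^2}{\lambda_j^2|u|^4}\le\frac{\sigma^2}{2^{11}n\lambda_j^2}.\tag{7}$$

Since $\|\Sigma_r\|_F^2\le\|\Pi^\perp\Sigma\|_F^2=\sum_j\lambda_j^2(1-\Pi_{jj})$, we obtain

$$\mathbb E\,\Pi_{jj}\ge\tfrac12\quad(j\in H),\qquad\mathbb E\|\Sigma_r\|_F^2\le2\sigma^2 .\tag{8}$$

Put $\widehat W_a=\Sigma^{-1/2}\widehat\Sigma_a\Sigma^{-1/2}$ and $\widehat\Pi_a=\Sigma^{1/2}M_a\Sigma^{1/2}=(\Pi\widehat W_a\Pi)^+$. Write $\widehat\Pi=\widehat\Pi_1$ and $G=\Xi\Sigma^{-1/2}$, so that $F\delta=G\widehat\Pi b$. By (F1), except with probability $Ce^{-cn}$,

$$c\,\Pi\preceq\widehat\Pi\preceq C\,\Pi,\qquad\|F\Sigma F^\top\|=\|G\widehat\Pi\|^2\le Cn .\tag{9}$$

Since $n\ge n^*$, Theorem 1 puts us in one of three cases, for an absolute constant $c_1>0$.

1. $\mathbb E\min\{1,\Theta\}\ge c_1$.
2. $P(|\Pi b|^2>c_1/\sqrt n)\ge1/4$.
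3. Case 2 fails, and $n|\delta_T|^2\ge c_1\sigma>0$.

### D.2 The quartic signal in cases 1 and 2

Let $\Phi(z)=\frac1n\sum_{s,i}\langle y_{si},z\rangle^4$. We claim that

$$P\big(\Phi(G\widehat\Pi b)\ge c\big)\ge c .\tag{10}$$

*Case 1.* Define

$$\Psi(x)=\frac1n\sum_{s,i}\Big(\sum_j(G^\top y_{si})_j^2\,x_j^2\Big)^2 .$$

This function is convex, and nondecreasing in each $|x_j|$. Let $D,D'$ be random $d\times d$ sign matrices. Replacing $G$ by $GD$ preserves its law and leaves $K$ and the $y_{si}$ unchanged. The matrix $\widehat\Pi$ is independent of these objects and has the same law as $D\widehat\Pi D$.

The omitted eigenvectors $y\in\mathcal V_s$, those with eigenvalue zero, satisfy $G^\top y=0$. So for each $s$, the sum $\sum_i\langle y_{si},Gb_H\rangle^4$ has the law of $\Theta^2$. Also $\mathbb E_D\Phi(GDb_H)\le3\Psi(b_H)$. Using concavity of $\min\{1,\sqrt{\cdot}\}$ twice,

$$c_1\le\mathbb E\min\{1,\sqrt{\Phi(Gb_H)}\}\le\mathbb E\min\{1,\sqrt{3\Psi(b_H)}\}.$$

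Thus $\Psi(b_H)\ge c$ with probability at least $c$.

Given $\Psi$, the variable $\Psi(\operatorname{diag}(\Pi)b_H)$ lies in $[0,\Psi(b_H)]$. By (8) and Jensen's inequality, its mean is at least $\Psi(b_H)/16$. It is therefore at least $\Psi(b_H)/32$ with probability at least $1/32$. Together with (9), this gives $\Psi(\operatorname{diag}(\widehat\Pi)b)\ge c$ with probability at least $c$.

Finally, $\Phi(G\widehat\Pi b)$ has the same law as $f=\Phi(GD'\widehat\Pi Db)$. Condition on everything except $D,D'$. Then $f$ is a sum of fourth powers of bilinear forms in the signs. Jensen's inequality gives

$$\mathbb Ef\ge\frac1n\sum_{s,i}\Big(\sum_{j,k}(G^\top y_{si})_j^2\,\widehat\Pi_{jk}^2b_k^2\Big)^2\ge\Psi(\operatorname{diag}(\widehat\Pi)b).$$

Minkowski's inequality and (F4) give $\|f\|_{L^2}\le C\,\mathbb Ef$. The Paley–Zygmund inequality now proves (10).

*Case 2.* By (9), the vector $x=\widehat\Pi b$ has $|x|^2\ge c/\sqrt n$ with probability at least $c$. Given $x$, we have $\sum_i\langle y_{si},Gx\rangle^2=|P_{\mathcal V_s}Gx|^2\sim|x|^2\chi^2_n$. This is at least $n|x|^2/2$ for all $s$, except with probability $ne^{-cn}$. Cauchy–Schwarz then gives $\Phi(Gx)\ge n|x|^4/4\ge c$, which proves (10).

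### D.3 The direction $h_1$ in cases 1 and 2

Put $\theta=\sqrt LF\delta$ and $z_a=\sqrt LF\bar Z_a$. Given $F$, these have law $\mathcal N(\theta,\Gamma)$ with $\Gamma=F\Sigma F^\top/n$. By (9), (10), Lemma 2 and Markov's inequality, with probability at least $c$,

$$\Phi:=\Phi(\theta)\ge cL^2,\qquad\|\Gamma\|\le C,\qquad\|\mathcal A\|_F^2\le CB(n).$$

Condition on such $F$ and $\mathcal A$. Let $u=\mathcal A(z_1,z_2,z_3,\cdot)$. Then $h_1$ is a positive multiple of $F^\top u$, so $\sqrt N\operatorname{snr}(h_1)=\langle u,\theta\rangle/\sqrt{u^\top\Gamma u}$.

Let $a_k$ be the squared Frobenius norm of $\mathcal A$ contracted with $k$ copies of $\theta$:

$$a_k=\frac1{n^2}\sum_{s,i,s',l}\langle y_{si},\theta\rangle^k\langle y_{s'l},\theta\rangle^k\langle y_{si},y_{s'l}\rangle^{4-k}.$$

We bound these as follows.

- The assumption on $L$ makes $\Phi$ exceed a large constant and gives $a_0\le\Phi^2$.
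- Convexity, with orthonormality for each $s$, gives $a_2\le\Phi$.
- Hölder's inequality, with $\Phi(x)\le1$ for unit $x$, gives $a_3\le\Phi^{3/2}$.
- Cauchy–Schwarz gives $a_1\le\sqrt{a_0a_2}\le\Phi^{3/2}$.

Expand each $z_a$ as $\theta$ plus noise. Terms containing different sets of noise vectors are uncorrelated. Since $\|\Gamma\|\le C$,

$$\mathbb E\langle u,\theta\rangle=\Phi,\qquad\operatorname{var}\langle u,\theta\rangle\le C(a_1+a_2+a_3)\le C\Phi^{3/2},\qquad\mathbb E|u|^2\le C(a_0+\Phi^{3/2}).$$

So with probability at least $1/2$, both $\langle u,\theta\rangle\ge\Phi/2$ and $|u|^2\le C(B(n)+\Phi^{3/2})$. On this event $\operatorname{snr}(h_1)>0$ and

$$N\operatorname{snr}(h_1)^2\ge c\min\{\Phi^2/B(n),\sqrt\Phi\}\ge c\min\{L^4/B(n),L\}.$$

### D.4 The direction $h_2$ in case 3

By (8), with probability at least $1/4$ we have both $|\Pi b|^2\le c_1/\sqrt n$ and $\|\Sigma_r\|_F\le2\sigma$. Condition on such a $\Pi$.

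Put $\delta_r=\Sigma^{1/2}\Pi^\perp b$. By the definition of $T$,

$$|(\delta-\delta_r)_T|^2\le\frac{\sigma|\Pi b|^2}{32\sqrt n}\le\frac{|\delta_T|^2}{32}.$$

Hence $x:=|\delta_r|^2/\sigma\ge c/n$. Let $\epsilon=2/N+|\Pi b|^2/m$. The ratio $\epsilon/x$ is as small as we wish once $L$ and $n$ exceed absolute constants.

We have $I-\widehat W_a\widehat\Pi_a=\Pi^\perp-J_a$, where $J_a=\Pi^\perp\widehat W_a\widehat\Pi_a$. This is the matrix of least squares coefficients between two independent Gaussian blocks. So $\mathbb EJ_a=0$, and the formula for the mean of an inverse Wishart matrix gives

$$\mathbb E(v^\top J_av')^2=\frac{|\Pi^\perp v|^2|\Pi v'|^2}{3m-\operatorname{rank}\Pi-1}\le\frac{|\Pi^\perp v|^2|\Pi v'|^2}m.\tag{11}$$

It follows that

$$u:=(I-\widehat\Sigma_1M_1)\bar Z_1=\Sigma^{1/2}(\Pi^\perp-J_1)\Sigma^{-1/2}\bar Z_1$$

has mean $\delta_r$ and covariance at most $\epsilon\Sigma_r$.

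Let $v=\Pi^\perp\Sigma^{1/2}u$. Then $\langle v,b\rangle=\langle u,\delta_r\rangle$ has mean $\sigma x$ and variance at most $2\epsilon\sigma^2x$. Also $\mathbb E|v|^2=\mathbb E\,u^\top\Sigma_ru\le2\sigma^2x+4\epsilon\sigma^2$.

Finally, $\Sigma^{1/2}h_2=v-J_2^\top v$. Given $v$, (11) shows that $\mathbb E|J_2^\top v|^2\le|v|^2$ and $\mathbb E\langle v,J_2b\rangle^2\le\epsilon|v|^2$. By Markov's and Chebyshev's inequalities, with probability at least $1/2$,

$$\langle h_2,\delta\rangle\ge\sigma x/2-C\sigma\sqrt{\epsilon x}\ge\sigma x/4,\qquad|\Sigma^{1/2}h_2|\le C\sigma\sqrt x .$$

Thus $\sqrt N\operatorname{snr}(h_2)\ge c\sqrt{Nx}\ge c\sqrt L$. ∎

## Appendix E: Proof of Theorem 4

The level is given by (1). Let $n$ be the least power of two that is at least $\max\{n^*,C\}$. Put $B=B(n)$, $\ell=\ell(n)$ and $L_1=(B\ell)^{1/4}+\ell$. These differ from their values at $n^*$ by constant factors.

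Consider a stage $t$ of size $N=Ln$, where $L=sL_1$ and $s\ge1$. Then $\min\{L^4/B,L\}\ge s\ell$. Since $t\le R_0\log_2N$ and $L_1\le2n\ell$, we also have

$$\ln(4t^3/\alpha)\le C(\ell+\ln s+\ln R_0).$$

So there is an $s_0$, depending only on $R_0$, such that Theorem 3 implies (2) whenever $s\ge s_0$. Each such stage rejects with probability at least an absolute constant $c_2$, independently of earlier stages. This constant does not depend on $R_0$.

Choose $R_0$ with $(1-c_2)^{R_0}\le1/4$. Each doubling of $N$ beyond $s_0nL_1$ then multiplies the probability of continuing by at most $1/4$. Therefore

$$\mathbb E\tau\le CnL_1\sum_{i\ge0}2^i4^{-i}\le CnL_1.\qquad∎$$

## Appendix F: Proof of Theorem 5

We first exhibit alternatives that the oracle finds easy.

**Lemma 7.** *There are absolute positive integers $s_0,C_1$ with the following property. Let $\lambda_j=2^{-\gamma j}$ with $0<\gamma\le1$, let $k\le d$, and suppose*

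$$n\ge C\big(k/\gamma+\gamma^{-2}\ln(2/\gamma)\big).\tag{12}$$

*Suppose $b$ is supported on a set $J\subset\{1,\ldots,k\}$ of size $s\ge s_0$, and $b_j^2=\beta^2:=C_1/(n\sqrt s)$ for $j\in J$. Then $n/C_1\le n^*\le4n$.*

*Proof.* Randomizing the signs of $b$ does not change the law of the Gram matrix. With $t$ samples, the resulting mixture satisfies $1+\chi^2=\cosh(t\beta^2)^s\le e^{st^2\beta^4/2}$, where $\chi^2$ is its divergence from the null. For $t\le n/C_1$ this gives $\mathrm{TV}<1/2$, which proves the lower bound.

For the upper bound, let $S$ be the empirical second moment matrix of $n$ centered samples, with ordered eigenpairs $(\hat\lambda_j,u_j)$. Let $\bar Z,\bar Z'$ be means of $n$ further observations each. The statistic

$$U=n\sum_{j\in J}\langle u_j,\bar Z\rangle\langle u_j,\bar Z'\rangle/\lambda_j$$

is rotation invariant and uses $4n$ observations. It equals $z^\top Qz'$, where $z,z'\sim\mathcal N(w,I)$ are independent, $w=\sqrt n\,b$, and

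$$Q=\sum_{j\in J}\Sigma^{1/2}u_ju_j^\top\Sigma^{1/2}/\lambda_j .$$

*The norm of $Q$.* The matrix $\Sigma(\Sigma+\lambda_kI)^{-1}$ has norm at most $1$ and trace at most $k+C/\gamma$. By (F3) and (12), with probability at least $0.99$,

$$\tfrac12(\Sigma+\lambda_kI)\preceq S+\lambda_kI\preceq\tfrac32(\Sigma+\lambda_kI).$$

Then $\Sigma\preceq2(S+\lambda_kI)$, and $\hat\lambda_j+\lambda_k\le3\lambda_j$ for $j\le k$. So $\|Q\|\le6$ and $\|Q\|_F^2\le36s$.

*The diagonal of $Q$.* Fix $j\in J$. Put $g=\lambda_j(1-2^{-\gamma})$ and $\Omega=\operatorname{diag}(\max\{|\lambda_i-\lambda_j|,g\})_i$. The matrix $\Omega^{-1}\Sigma$ has norm at most $C/\gamma$ and trace at most $k+C\gamma^{-1}\ln(2/\gamma)$. By (F3) and (12), with probability at least $0.99$,

$$-\Omega/4\preceq S-\Sigma\preceq\Omega/4 .$$

On this event, monotonicity of eigenvalues gives $|\hat\lambda_j-\lambda_j|\le g/4$. Multiply the identity

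$$(\Sigma-\lambda_j)u_j=(\hat\lambda_j-\lambda_j)u_j-(S-\Sigma)u_j$$

by $\Omega^{-1/2}$. For $v=\Omega^{1/2}u_j$ this gives $\sum_{i\ne j}v_i^2\le|v|^2/4$. Since $\Omega\succeq gI$ and $\Omega_{jj}=g$, we get $Q_{jj}\ge\langle u_j,e_j\rangle^2\ge3/4$. By Markov's inequality, with probability at least $0.98$ this holds for at least half of the indices in $J$.

*Power.* The law of $Q$ and both good events are invariant under conjugation by a random sign matrix $D$. Put $x=n\beta^2$. Given a good $Q$, the variable $w^\top DQDw$ has mean at least $3sx/8$ and variance at most $72sx^2$. For large $s_0$, it follows that $\|Q\|\le6$ and $w^\top Qw\ge sx/4$ with probability at least $0.95$.

Given such a $Q$, the statistic $U$ has mean $w^\top Qw$ and variance at most $36s+12\,w^\top Qw$. Under the null, given $\|Q\|\le6$, it has mean zero and variance at most $36s$. Since $sx=C_1\sqrt s$, for large $C_1$ the test $U>sx/8$ has both error probabilities below $1/4$. ∎

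Next we mix these alternatives so that every test finds them hard.

**Lemma 8.** *In the setting of Lemma 7, assume (12) and $k\ge s_0^2$. For $\Lambda\ge1$ put $\bar N=cn[(k\Lambda)^{1/4}+\Lambda]$. There is a prior $\pi$ on the alternatives of Lemma 7 such that every event $\mathcal E$ determined by the first $N\le\bar N$ observations and independent randomness satisfies*

$$P_\pi(\mathcal E)^2\le e^{\Lambda N/\bar N}P_0(\mathcal E).$$

*Proof.* By Cauchy–Schwarz, it suffices to bound the second moment of the likelihood ratio. This equals $\mathbb Ee^{N\langle b,b'\rangle}$, with $b,b'$ drawn independently from $\pi$.

If $\Lambda^3\ge k$, then $\bar N\le2cn\Lambda$. Take $\pi$ to be a point mass with $s=s_0$. The exponent is $NC_1\sqrt{s_0}/n$, which is at most $\Lambda N/\bar N$ for small $c$.

If $\Lambda^3<k$, take $s=\lceil\sqrt{k\Lambda}\rceil$, so that $s_0\le s\le k$ and $\bar N\le2cn\sqrt s$. Form $s$ disjoint groups of $\lfloor k/s\rfloor$ coordinates among the first $k$. In each group, give one uniformly chosen coordinate the value $\pm\beta$, with a uniform sign. For small $c$ we have $N\beta^2\le N/(8\bar N)\le1$, and so

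$$\mathbb Ee^{N\langle b,b'\rangle}=\Big(1+\frac{\cosh(N\beta^2)-1}{\lfloor k/s\rfloor}\Big)^s\le e^{2(N\beta^2)^2s^2/k}\le e^{8\Lambda N\beta^2}\le e^{\Lambda N/\bar N}.\qquad∎$$

*Proof of Theorem 5(a).* Take $\gamma=1$, $I=\lceil\sqrt{\ln\bar n}\rceil$ and $\Lambda=\ln(I/(32\alpha))$. For $i=1,\ldots,I$, put $n_i=\bar nI^i$ and $k_i=\min\{d,\lfloor cn_i\rfloor\}$, with $c$ small enough for (12).

Let $P_i$ and $N_i$ be the mixture and horizon given by Lemma 8, and put $N_0=0$. For large $\bar n$, all the alternatives involved have $n^*\in[\bar n,\bar n^2]$, and $\Lambda\ge\max\{1,c\,\ell(\bar n^2)\}$.

Since $N_{i-1}\le N_i/I$ and $\alpha\le0.05$, for large $I$ Lemma 8 gives

$$P_i(\tau\le N_{i-1})^2\le\alpha e^{\Lambda/I}=\alpha^{1-1/I}(I/32)^{1/I}\le1/16 .$$

Suppose $P_i(\tau\le N_i)\ge1/2$ for every $i$. Then $P_i(N_{i-1}<\tau\le N_i)\ge1/4$, and a second use of Lemma 8 gives

$$P_0(N_{i-1}<\tau\le N_i)\ge e^{-\Lambda}/16=2\alpha/I .$$

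These $I$ events are disjoint, which contradicts $P_0(\tau<\infty)\le\alpha$. So for some $i$, some alternative in the support of the $i$-th prior has $\mathbb E\tau\ge N_i/2$. That alternative has $n^*\asymp n_i$ by Lemma 7, which gives the claim. ∎

*Proof of Theorem 5(b).* Take $\gamma=1/d$, $k=d$, $n=\lceil Cd^2\ln(2d)\rceil$ and $\Lambda=1$. Lemma 8 gives $P_\pi(\tau\le\bar N)\le\sqrt{e\alpha}<1/2$. So some alternative in the support of $\pi$ has $\mathbb E\tau\ge cnd^{1/4}$. By Lemma 7 it has $n^*\asymp n$, and $d\asymp\sqrt{n/\ln n}$. ∎
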